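# A penalised empirical Bayes wavelet estimator with second-order minimax error quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We propose a data-driven shrinkage method for the Gaussian wavelet sequence model with known noise level, and study the upper quantiles of its squared error. Take any Besov ball $b^\alpha_{p,q}(R)$ with $\alpha>\max(0,1/p-1/2)$. For large $n$ and all $0<\delta\le1/2$, the worst-case $(1-\delta)$-quantile of the method exceeds the minimax quantile by at most $n^{-1}\log(n/\delta)$ times a power of $\log n$. The method uses neither the ball nor $\delta$. We also determine the minimax quantile to this accuracy. Its first two terms are attained with exact constants if $\delta$ stays away from $1/2$ and $\log(1/\delta)\le n^{1/(2\alpha+1)}/(\log n)^7$. An example shows that exact adaptation can be impossible once $\log(1/\delta)$ is of order $n^{1/(2\alpha+1)}$.

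*Key words:* Adaptivity, Besov space, Empirical Bayes, Minimax quantile, Second-order asymptotics

## 1. Introduction

Suppose that a function $f$ on $[0,1]$ is to be recovered from

$$y_i=f(i/n)+\sigma z_i,\qquad i=1,\ldots,n, \tag{1}$$

where the $z_i$ are independent $N(0,1)$ errors. A wavelet transform turns this into the estimation of many normal means. We work throughout with the usual sequence version of (1), with $\sigma$ known.

The minimax theory of wavelet shrinkage over Besov balls is due to Donoho and Johnstone (1998). Rules which treat coefficients in groups were studied by Cai (1999), and Cai and Zhou (2009) let the data choose both the block size and the threshold.

On the Bayesian side, Abramovich et al. (2002) placed mixture priors on blocks. Wang and Walker (2010) introduced the BBN method, which fits a normal prior to each block and selects the block size by penalised likelihood. Their Proposition 1 states a mean squared error (MSE) of order $n^{-2\alpha/(2\alpha+1)}$ for $p\ge2$, and of order $n^{-(2\alpha+1-2/p)/(2\alpha+2-2/p)}$ for $1\le p<2$. The second is the rate of the best linear estimator, and is slower than the minimax rate.

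Stronger results are known for other empirical Bayes methods. Johnstone and Silverman (2005) obtained the minimax rate for $p<2$ as well. Zhang (2005), the work closest to ours, constructed one estimator whose maximal MSE is $1+o(1)$ times the minimax MSE on every Besov ball with $\alpha>\max(0,1/p-1/2)$. This settles the problem for the mean of the error, to first order.

The mean does not tell us what accuracy can be guaranteed with probability $1-\delta$. High-probability bounds over Besov balls follow from model selection (Birgé and Massart, 2001), and have recently been obtained by online learning (Liautaud et al., 2026). Ma et al. (2024) developed general lower bounds for minimax quantiles. These results concern orders of magnitude, and we know of none giving the exact dependence on $\delta$ over Besov balls. If $N\asymp n^{1/(2\alpha+1)}$ is the effective dimension, the error is of order $N/n$, while a fixed change in $\delta$ moves its quantile only by order $\sqrt N/n$. This is smaller than the remainder in Zhang's oracle inequality.

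We determine the minimax quantile, for $0<\delta\le1/2$, up to $n^{-1}\log(n/\delta)$ times a power of $\log n$. A single estimator attains it to this accuracy on all of the above balls. The same estimator has the exact minimax MSE, so it satisfies the bounds of Wang and Walker and the conclusion of Zhang. It is built from rules which control the variance of the squared error together with its mean, and these are combined at each level by a penalised criterion.

Section 2 describes the model and the estimator, and Section 3 gives the main results. Section 4 evaluates the constants for Sobolev balls and shows that the range of $\delta$ cannot be much enlarged. Section 5 concludes, and all proofs are in the Appendix.

## 2. The model

### *2.1. Wavelet coefficients and Besov balls*

We observe

$$x_{jk}=w_{jk}+\sigma_nz_{jk},\qquad j\ge0,\quad k=0,\ldots,2^j-1, \tag{2}$$

where $\sigma_n=\sigma/\sqrt n$, the $w_{jk}$ are the wavelet coefficients of $f$, and the $z_{jk}$ are independent $N(0,1)$. The finitely many father coefficients are left out.

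Let $0<p,q\le\infty$, $\alpha>\max(0,1/p-1/2)$ and $s=\alpha+1/2-1/p$. Writing $\mathbf w_j$ for the coefficients at level $j$, the Besov ball is

$$b^\alpha_{p,q}(R)=\Big\{w:\ \big\|(2^{js}\|\mathbf w_j\|_p)_{j\ge0}\big\|_q\le R\Big\}. \tag{3}$$

Meyer (1992) describes its relation to the function space $B^\alpha_{p,q}$. We use the standardised quantities

$$X_{jk}=x_{jk}/\sigma_n,\qquad \theta_{jk}=w_{jk}/\sigma_n,\qquad \rho=R/\sigma_n,\qquad N=\rho^{2/(2\alpha+1)}.$$

### *2.2. Mean–variance shrinkage rules*

For a distribution $G$ on $\mathbb R$, put $|G|_p=(\int|\theta|^p\,dG)^{1/p}$, with the essential supremum for $p=\infty$. Let $f_G$ be the convolution of $G$ with the standard normal density $\varphi$. If $X=\vartheta+Z$, with $\vartheta\sim G$ and $Z\sim N(0,1)$ independent, the posterior mean of $\vartheta$ is $X+f_G'(X)/f_G(X)$. A centred normal prior gives the linear rule underlying BBN.

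We consider general rules $X+g(X)$. Set

$$J=\lceil\log n\,\log\log n\rceil,\qquad M=2^J,\qquad A=30\sqrt J, \tag{4}$$

and let

$$\mathcal C=\{g\in C^\infty(\mathbb R):\ \|g^{(i)}\|_\infty\le i!\,A^{i+1}\text{ for all }i\ge0\}.$$

This class is convex, and it is compact under locally uniform convergence.

Let $r(g,\theta)$ and $v(g,\theta)$ be the mean and the variance of the squared error $\{Z+g(\theta+Z)\}^2$. For $\lambda\ge4A^2$, define

$$m_\lambda(g,\theta)=r(g,\theta)+\frac{v(g,\theta)}{2\lambda}. \tag{5}$$

Let $\Gamma_j(p,a)$ be the set of distributions $G$ on $[-M,M]$ with $2^{j/p}|G|_p\le a$. For each $(j,p,a,\lambda)$ we fix a rule

$$g_{j,p,a,\lambda}\in\arg\min_{g\in\mathcal C}\ \max_{G\in\Gamma_j(p,a)}\int m_\lambda(g,\theta)\,dG(\theta), \tag{6}$$

which exists by compactness. Smaller values of $\lambda$ give more weight to the variance, and will correspond to higher confidence.

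### *2.3. The penalised adaptive procedure*

Let $\mathcal D_j$ consist of the rules (6) for which $1/p$ and $a$ are multiples of $M^{-4}$ in $[0,M]$, and $\lambda$ is an integer in $[4A^2,4A^2+M]$. For large $n$ it has at most $M^{12}$ members.

For a probability vector $\omega=(\omega_g)_{g\in\mathcal D_j}$, write $\bar g_\omega=\sum_g\omega_gg$. At level $j$, put

$$\|g\|_j^2=\sum_kg(X_{jk})^2,\qquad U_j(g)=\|g\|_j^2+2\sum_kg'(X_{jk}).$$

Then $2^j+U_j(g)$ is Stein's (1981) unbiased risk estimate. We choose $\hat\omega$ to minimise

$$H_j(\omega)=U_j(\bar g_\omega)+\frac12\sum_{g\in\mathcal D_j}\omega_g\|g-\bar g_\omega\|_j^2. \tag{7}$$

With $\hat g_j=\bar g_{\hat\omega}$, the estimator is

$$\widehat w_{jk}=\begin{cases}x_{jk}+\sigma_n\hat g_j(X_{jk}),&j\le J,\\ 0,&j>J.\end{cases} \tag{8}$$

The criterion (7) is $\frac12\|\bar g_\omega\|_j^2$ plus a linear function of $\omega$, so the fitted values are unique. The penalty is that of $Q$-aggregation (Dai et al., 2012); Bellec (2018) uses it with unbiased risk estimates for affine estimators. Nothing in (8) depends on the true ball or on a confidence level.

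## 3. Theoretical properties

For an estimator $\tilde w$, define

$$Q_\delta(\tilde w)=\inf\Big\{u:\ \sup_{w\in b^\alpha_{p,q}(R)}\mathrm P_w\big(\|\tilde w-w\|_2^2>u\big)\le\delta\Big\},\qquad Q^*_\delta=\inf_{\tilde w}Q_\delta(\tilde w).$$

The estimators competing in $Q_\delta^*$ may depend on $\alpha,p,q,R$ and $\delta$. Let $\zeta_\delta$ be the upper $\delta$-quantile of $N(0,1)$.

For a prior $G$, let $\varepsilon=\mathrm E(\vartheta\mid X)-\vartheta$ be the error of the posterior mean, and put

$$\beta(G)=\mathrm E\,\varepsilon^2,\qquad d(G)=\mathrm E\,\mathrm{Var}(\varepsilon^2\mid\vartheta).$$

Let $\mathcal M_n$ be the set of sequences of priors $\mathbf G=(G_j)_{j\ge0}$ with $\|(2^{j(\alpha+1/2)}|G_j|_p)_j\|_q\le\rho$. Define $B(\mathbf G)=\sum_j2^j\beta(G_j)$, $D(\mathbf G)=\sum_j2^jd(G_j)$ and

$$\Psi_n(\zeta)=\sup_{\mathbf G\in\mathcal M_n}\Big\{B(\mathbf G)+\zeta\sqrt{D(\mathbf G)}\Big\},\qquad V_n=\Psi_n(0). \tag{9}$$

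The problem defining $V_n$ is the minimax Bayes problem of Donoho and Johnstone (1998).

**Proposition 1.** *In model (2), let $0<p,q\le\infty$, $\alpha>\max(0,1/p-1/2)$ and $R>0$. There are an absolute constant $C$ and an integer $n_0(\alpha,p,R,\sigma)$ such that, for $n\ge n_0$ and all $0<\delta\le1/2$,*

$$\begin{aligned}\Psi_n(\zeta_\delta)-CJ\{J^2+\log(1/\delta)\}&\le\frac{Q^*_\delta}{\sigma_n^2}\le\frac{Q_\delta(\widehat w)}{\sigma_n^2}\\&\le\Psi_n(\zeta_\delta)+CJ^3\{J^2+\log(1/\delta)\}.\end{aligned} \tag{10}$$

*Moreover, the maximal MSE of $\widehat w$ and the minimax MSE over $b^\alpha_{p,q}(R)$ are both $\{1+o(1)\}\sigma_n^2V_n$.*

The last sentence is the property that Zhang (2005) proved for his estimator. It gives the rate $n^{-2\alpha/(2\alpha+1)}$ for every $p$. The new statement is (10), and the next result describes its consequences.

**Proposition 2.** *Under the assumptions of Proposition 1, $V_n\asymp N$, and $\Psi_n(\zeta)-V_n\asymp\zeta\sqrt N$ uniformly in $\zeta>0$. Let $\delta=\delta_n\in(0,1/2]$.*

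*(a) If $\log(1/\delta)=o(N/J^3)$, then $Q_\delta(\widehat w)\sim Q_\delta^*\sim\sigma_n^2V_n$.*

*(b) If $\limsup\delta_n<1/2$ and $\log(1/\delta)=o(N/J^6)$, then*

$$Q_\delta(\widehat w)-\sigma_n^2V_n\ \sim\ Q^*_\delta-\sigma_n^2V_n\ \asymp\ \sigma_n^2\zeta_\delta\sqrt N.$$

*(c) If $q\ge p$, then $B$ has a unique maximiser $\mathbf G^*$ in $\mathcal M_n$. Under the conditions of (b), both $Q_\delta(\widehat w)$ and $Q_\delta^*$ then equal*

$$\sigma_n^2\Big[V_n+\{1+o(1)\}\,\zeta_\delta\sqrt{D(\mathbf G^*)}\Big]. \tag{11}$$

Thus, in the range of (b), knowing the ball and the confidence level improves neither of the first two terms. The range includes every fixed $\delta<1/2$ and every $\delta=n^{-c}$ with $c>0$.

The variance in (11) is conditional on the signal. Expansions of this shape, also with a conditional variance, are familiar in channel coding; see Polyanskiy et al. (2010).

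## 4. An explicit example

Let $p=q=2$. Among priors with second moment $\tau^2$, the Bayes risk is largest for $N(0,\tau^2)$, where it equals $c=\tau^2/(1+\tau^2)$. Maximising over the levels gives the allocation of Pinsker (1980),

$$G_j^*=N(0,\tau_j^2),\qquad \tau_j^2=\{(N_1/2^j)^\alpha-1\}_+, \tag{12}$$

where $N_1\asymp N$ is determined by $\sum_j2^{j(2\alpha+1)}\tau_j^2=\rho^2$.

For a normal prior, $\varepsilon=cZ-(1-c)\vartheta$, so $\mathrm{Var}(\varepsilon^2\mid\vartheta)=2c^4+4c^2(1-c)^2\vartheta^2$. With $c_j=\{1-(2^j/N_1)^\alpha\}_+$, the two constants in (11) are therefore

$$V_n=\sum_j2^jc_j,\qquad D(\mathbf G^*)=\sum_j2^j(4c_j^3-2c_j^4).$$

The same example shows that some restriction on $\delta$ is needed for exact adaptation.

**Proposition 3.** *Let $p=q=2$, $0<\alpha<1/2$ and $R>0$. There are $R'>0$ and a sequence $\delta_n$ with $\log(1/\delta_n)\asymp n^{1/(2\alpha+1)}$ having the following property. Any estimators with $Q_{1/2}(\tilde w)/Q^*_{1/2}\to1$ on $b^\alpha_{2,2}(R)$ satisfy $\liminf Q_{\delta_n}(\tilde w)/Q^*_{\delta_n}>1$ on $b^\alpha_{2,2}(R')$.*

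As a statement about all Besov balls, Proposition 2(a) therefore has the largest possible range of $\log(1/\delta)$, up to logarithmic factors.

## 5. Conclusion

We have determined the upper minimax quantiles of the squared error over Besov balls, up to the remainder in (10). One estimator attains their first two terms for the confidence levels in Proposition 2(b), without knowing the ball or the level.

The results concern the sequence model with known $\sigma$. The dictionary $\mathcal D_j$ is large, and we make no claim about computing time or small-sample performance. The powers of $\log n$ have not been optimised. We do not know whether Proposition 2(a) can be extended to all $\log(1/\delta)=o(N)$.

## A. Appendix

We work with $X$ and $\theta$, so losses are in units of $\sigma_n^2$, and we write $\Theta=b^\alpha_{p,q}(\rho)$. The letter $C$ denotes absolute constants, while $c'$ and $C'$ denote positive constants which may depend on the ball. We take $n$ large throughout.

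### *A.1. Preliminaries*

Since $\varepsilon=Z-\mathrm E(Z\mid X)$, convexity and Jensen's inequality give, for every prior,

$$\mathrm E\exp(\varepsilon^2/16)\le\mathrm E\exp(Z^2/4)=\sqrt2. \tag{13}$$

By Hölder's inequality, $d(G)\le\mathrm E\varepsilon^4\le C_\gamma\beta(G)^{1-\gamma}$ for each $\gamma\in(0,1)$.

Soft thresholding at $b$ has risk at most $e^{-b^2/2}+\min(\theta^2,1+b^2)$; see Donoho and Johnstone (1994). Hence

$$\beta(G)\le\min\big\{1,\ e^{-b^2/2}+(1+b^2)|G|_p^{p\wedge2}\big\}.$$

For $\mathbf G\in\mathcal M_n$ we have $|G_j|_p\le(N/2^j)^{\alpha+1/2}$, and $(\alpha+1/2)(p\wedge2)>1$. When $2^j>N$, take $b^2$ to be a large multiple of $\log(2^j/N)$. This gives, for some $\kappa=\kappa(\alpha,p)\in(0,1]$ and all $j$,

$$2^j\{\beta(G_j)+d(G_j)\}\le C'N\min(2^j/N,\ N/2^j)^\kappa. \tag{14}$$

Also $\|\theta_j\|_2\le\rho2^{-j\min(s,\alpha)}$ on $\Theta$. As $M$ grows faster than any power of $n$, we may assume that $\rho\le M$ and $1/p\le M$. We may also assume that the levels $j>J$ contribute at most 1 to each of $\|\theta\|_2^2$, $B(\mathbf G)$ and $D(\mathbf G)$. In particular $D(\mathbf G)\le CM$.

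There are fewer than $2M$ coordinates with $j\le J$. On these, put $z''_{jk}=z_{jk}1\{|z_{jk}|>A\}$ and $z'=z-z''$. Then

$$\mathrm E\exp(\|z''\|_2^2/4)\le(1+\sqrt2e^{-A^2/4})^{2M}\le2. \tag{15}$$

We use the following case of the theorem of Zaitsev (1987). Let $S$ be a finite sum of independent variables with values in $[0,H]$, and let $S^*$ be normal with the same mean and variance. Then, for all real $a$ and all $b>0$,

$$\mathrm P(S\ge a+b)\le\mathrm P(S^*>a)+Ce^{-b/(CH)}, \tag{16}$$

and the same holds with $S$ and $S^*$ interchanged.

Finally, given $\delta\le1/2$, put

$$t_\delta=\log(M/\delta),\qquad\delta_\pm=\delta(1\pm3/M),\qquad\zeta_\pm=\zeta_{\delta_\pm}.$$

The normal hazard rate exceeds $1/4$ on $[-1,\infty)$. Together with the usual normal tail bound, this gives

$$|\zeta_\pm-\zeta_\delta|\le C/M,\qquad \zeta_\delta^2\le\zeta_-^2\le2t_\delta. \tag{17}$$

### *A.2. The upper bound in Proposition 1*

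Write $L_j(g)=\sum_k\{z_{jk}+g(X_{jk})\}^2$ for the loss of a rule at level $j$.

**Lemma 1.** *Let $g_j\in\mathcal D_j$, $j\le J$, be non-random. For every $\theta$ and $t\ge0$,*

$$\mathrm P_\theta\Big[\sum_{j\le J}\{L_j(\hat g_j)-L_j(g_j)\}>CJ^3(J^2+t)\Big]\le e^{-t}.$$

*Proof.* The quadratic part of $H_j$ is $\frac12\|\bar g_\omega\|_j^2$. Comparing its minimiser with the vertex $g_j$ gives $U_j(g_j)\ge H_j(\hat\omega)+\frac12\|g_j-\hat g_j\|_j^2$. Equivalently,

$$U_j(\hat g_j)-U_j(g_j)\le-\frac12\sum_g\hat\omega_g\|g-g_j\|_j^2.$$

Now $L_j(g)=\sum_kz_{jk}^2+U_j(g)+2\sum_k\{z_{jk}g(X_{jk})-g'(X_{jk})\}$, and the last sum is linear in $g$. Therefore

$$L_j(\hat g_j)-L_j(g_j)\le\max_{g\in\mathcal D_j}\sum_k\Delta_{jk}(g-g_j), \tag{18}$$

where $\Delta_{jk}(u)=2\{z_{jk}u(X_{jk})-u'(X_{jk})\}-\frac12u(X_{jk})^2$.

Fix one coordinate and one difference $u=g-g_j$, and drop the subscripts. Expand $u(\theta+z)$ in orthonormal Hermite polynomials of $z$, with coefficients $a_i$. Then

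$$\mathrm E\{u^{(l)}\}^2=\sum_ii(i-1)\cdots(i-l+1)\,a_i^2.$$

Split the sum for $l=1$ at $\Lambda=8J^2A^2$, and compare its upper part with the sum for $l=J$. Since $|u^{(J)}|\le2A(JA)^J$,

$$\mathrm E(u')^2\le\Lambda\,\mathrm Eu^2+(\Lambda/2)^{1-J}\mathrm E\{u^{(J)}\}^2\le\Lambda\,\mathrm Eu^2+2\Lambda A^24^{-J}\le CJ^3\mathrm Eu^2+C/M.$$

Stein's identity gives $\mathrm E\Delta=-\frac12\mathrm Eu^2$. Also $|\Delta|\le4A|z|+6A^2$. Let $0<\eta\le(10A^2)^{-1}$. On $\{|z|\le A\}$ we have $e^{\eta|\Delta|}\le e$ and $\Delta^2\le C\{A^2u^2+(u')^2\}$. The event $\{|z|>A\}$ contributes at most $C/M$ to $\mathrm E\Delta^2e^{\eta|\Delta|}$. From $e^x\le1+x+x^2e^{|x|}$ we obtain

$$\mathrm Ee^{\eta\Delta}\le1-\frac\eta2\mathrm Eu^2+C\eta^2(J^3\mathrm Eu^2+1/M)\le1+1/M,$$

provided $\eta$ is a sufficiently small absolute multiple of $J^{-3}$.

By (18), $\mathrm E\exp[\eta\{L_j(\hat g_j)-L_j(g_j)\}]\le eM^{12}$. The levels are independent, so the product of these bounds, which is at most $e^{CJ^2}$, applies to the sum. Markov's inequality completes the proof. $\diamond$

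The next lemma puts approximate Bayes rules in $\mathcal C$. Regularising the denominator of the Bayes rule is a device of Zhang (2005) and Jiang and Zhang (2009). The latter paper also controls a first derivative through derivatives of high order, as we did above.

**Lemma 2.** *For every $G$ on $[-M,M]$, the function $g=f_G'/(f_G+M^{-9})$ belongs to $\mathcal C$, and*

$$\int r(g,\theta)\,dG\le\beta(G)+C/M,\qquad\int v(g,\theta)\,dG\le d(G)+C/M.$$

*Proof.* Put $F=f_G+M^{-9}$ and $b=(18\log M)^{1/2}$, so that $8b\le A$. For real $x$ we have $|x|\varphi(x)\le b\{\varphi(x)+M^{-9}\}$. The function $F$ is entire, and for real $x$ and $|y|\le1$,

$$|F'(x+iy)|\le e^{1/2}\int(|x-\theta|+1)\varphi(x-\theta)\,dG(\theta)\le4bF(x).$$

On the strip $|y|\le1/(8b)$ it follows that $|F(x+iy)|\ge F(x)/2$ and $|g(x+iy)|\le8b$. Cauchy's estimates give $g\in\mathcal C$.

Let $g_G=f_G'/f_G$, so that $g_G(X)=-\mathrm E(Z\mid X)$. Then $g_G-g=g_G\chi$, where $\chi=M^{-9}/F\in[0,1]$. Splitting at $|X|=2M$ gives

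$$\mathrm E\chi(X)\le4M^{-8}+\mathrm P(|Z|>M)\le CM^{-8}.$$

By Cauchy–Schwarz, $\mathrm E\{g_G(X)-g(X)\}^4\le CM^{-4}$. Hence $\{Z+g(X)\}^2$ and $\varepsilon^2$ differ by at most $C/M$ in $L^2$, which proves both inequalities. $\diamond$

**Lemma 3.** *For every $\theta\in\Theta$ and $\zeta\ge0$ there are $g_j\in\mathcal D_j$ such that $\mu=\sum_{j\le J,k}r(g_j,\theta_{jk})$ and $\nu=\sum_{j\le J,k}v(g_j,\theta_{jk})$ satisfy*

$$\mu+\zeta\sqrt\nu\le\Psi_n(\zeta)+CJ(1+\zeta^2).$$

*Proof.* We first choose the prior classes. Let $h=M^{-4}$. Round $1/p$ down to a multiple $1/p'$ of $h$, and round $2^{-jh}\|\theta_j\|_{p'}$ down to a multiple $a_j$ of $h$. Every $G_j\in\Gamma_j=\Gamma_j(p',a_j)$ satisfies

$$2^{j/p}|G_j|_p\le2^{jh}a_j\le\|\theta_j\|_p.$$

So every $\mathbf G\in\prod_{j\le J}\Gamma_j$, extended by point masses at zero, lies in $\mathcal M_n$.

Let $\theta_j^-=a_j\theta_j/\|\theta_j\|_{p'}$, with $\theta_j^-=0$ if $\theta_j=0$. Its empirical distribution lies in $\Gamma_j$, and

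$$|\theta_{jk}-\theta^-_{jk}|\le\|\theta_j\|_{p'}-a_j\le2JM^{-3}. \tag{19}$$

Next we show that $m_\lambda(g,\theta)$ is jointly convex in $(g,\lambda)$. The variable $\xi=\{Z+g(\theta+Z)\}^2$ is non-negative and has $\mathrm E\xi\le4A^2\le\lambda$. Hence

$$m_\lambda(g,\theta)=\max\Big\{\mathrm E(Y\xi)-\frac\lambda2\mathrm E(Y-1)^2:\ Y\in L^2,\ Y\ge0,\ \mathrm EY=1\Big\},$$

the maximum being attained at $Y=1+(\xi-\mathrm E\xi)/\lambda$. This representation is known from portfolio theory (Maccheroni et al., 2009). Each expression inside the maximum is convex in $(g,\lambda)$, which proves the claim.

Consider

$$\mathcal F(\mathbf g,\lambda;\mathbf G)=\sum_{j\le J}2^j\int m_\lambda(g_j,\cdot)\,dG_j+\lambda\zeta^2/2,$$

for $(\mathbf g,\lambda)\in\mathcal C^{J+1}\times[4A^2,4A^2+M]$ and $\mathbf G\in\prod\Gamma_j$. Both sets are convex and compact, the second in the weak topology. The function is continuous and convex in $(\mathbf g,\lambda)$, and continuous and affine in $\mathbf G$. By the minimax theorem (Sion, 1958), the minimum and maximum may be interchanged.

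Given $\mathbf G$, take the rules of Lemma 2 and $\lambda=4A^2+\min\{\sqrt{D(\mathbf G)}/\zeta,M\}$, reading the minimum as $M$ if $\zeta=0$. Since $D(\mathbf G)\le CM$,

$$\mathcal F\le B(\mathbf G)+\frac{D(\mathbf G)}{2\lambda}+\frac{\lambda\zeta^2}2+C\le\Psi_n(\zeta)+2A^2\zeta^2+C.$$

Thus a single pair $(\mathbf g,\lambda)$ satisfies the final bound for all $\mathbf G$. Rounding $\lambda$ up to an integer costs at most $\zeta^2/2$. The maximum over $\mathbf G$ separates over the levels, so replacing each $g_j$ by $g_{j,p',a_j,\lambda}\in\mathcal D_j$ does not increase it.

Evaluate $\mathcal F$ at the empirical distributions of the $\theta_j^-$. Since $|\partial\xi/\partial\theta|\le2A^2(|Z|+A)$, the function $m_\lambda(g,\cdot)$ has Lipschitz constant at most $CA^3$. By (19), passing from $\theta^-$ to $\theta$ costs at most $C$. Hence

$$\mu+\frac\nu{2\lambda}+\frac{\lambda\zeta^2}2\le\Psi_n(\zeta)+CJ(1+\zeta^2),$$

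and the left side is at least $\mu+\zeta\sqrt\nu$. $\diamond$

Now fix $\theta\in\Theta$, and take the rules of Lemma 3 with $\zeta=\zeta_-$. Put

$$S=\sum_{j\le J,k}\min\big[\{z_{jk}+g_j(X_{jk})\}^2,\ 4A^2\big].$$

Because $|g_j|\le A$, we have $\sum_jL_j(g_j)\le S+4\|z''\|_2^2$. Truncation increases neither a mean nor a variance, so (16) gives

$$\mathrm P_\theta(S>\mu+\zeta_-\sqrt\nu+CJt_\delta)\le\delta_-+\delta/M.$$

By (15), $\|z''\|_2^2\le Ct_\delta$ except with probability $\delta/M$. Apply Lemma 1 with $t=t_\delta$, and add 1 for the levels above $J$. Except with probability $\delta_-+3\delta/M=\delta$,

$$\|\widehat\theta-\theta\|_2^2\le\Psi_n(\zeta_-)+CJ^3(J^2+t_\delta).$$

By (17) and $D(\mathbf G)\le CM$, we have $\Psi_n(\zeta_-)\le\Psi_n(\zeta_\delta)+C$. This proves the upper bound in (10).

Taking $\zeta=0$ in Lemma 3 and integrating Lemma 1 shows that the maximal MSE is at most $V_n+o(N)$.

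### *A.3. The lower bound in Proposition 1*

A product prior need not be concentrated on $\Theta$, and the risk fluctuates with the signal drawn from it. Both effects can be of order $\sqrt N$. The following lemma removes them together, by conditioning on an event of polynomially small probability.

**Lemma 4.** *Let $(\xi_k,Y_k)$, $k=1,\ldots,m$, be independent and identically distributed, with $0\le\xi_k\le H$, $Y_k\ge0$ and $\mathrm EY_k\le1$. Then*

$$\mathrm P\Big(\sum_k\xi_k\ge m\mathrm E\xi_1-2H,\ \ \sum_kY_k\le m+1\Big)\ge\frac1{9(m+1)^4}.$$

*Proof.* Take $H=1$. Put $S=\sum\xi_k-m\mathrm E\xi_1+1$, $U=m+1-\sum Y_k$ and $\pi_0=1/\{3(m+1)\}$. The required event is $\{S\ge-1,U\ge0\}$, so we may assume that $\mathrm P(S\ge0,U\ge0)<\pi_0$.

For $\gamma\in[0,1]$, the variable $T_\gamma=(1-\gamma)S+\gamma U$ is at most $m+1$ and has mean at least 1. Hence $\mathrm P(T_\gamma\ge0)\ge3\pi_0$, and at least one of

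$$E_\gamma=\{T_\gamma\ge0,\ S<0\},\qquad F_\gamma=\{T_\gamma\ge0,\ U<0\}$$

has probability at least $\pi_0$. The sets $\{\gamma:\mathrm P(E_\gamma)\ge\pi_0\}$ and $\{\gamma:\mathrm P(F_\gamma)\ge\pi_0\}$ therefore cover $[0,1]$, and they are closed by Fatou's lemma. Since $E_0$ and $F_1$ are empty, connectedness gives a common point $\gamma\in(0,1)$.

Take two independent samples. With probability at least $\pi_0^2$, the first lies in $E_\gamma$ and the second in $F_\gamma$. On this event, replace the entries of the first by the corresponding entries of the second, one at a time and in cyclic order. Start just after a position at which the partial sums of the increments of $T_\gamma$, centred by their average, are smallest. This is the cyclic shift argument of Dvoretzky and Motzkin (1947). It keeps $T_\gamma$ on or above the line joining its initial and final values, so $T_\gamma\ge0$ throughout.

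Meanwhile $S$ moves from a negative to a positive value in steps of size at most 1. At the last stage with $S<0$ we have $S\ge-1$, and $T_\gamma\ge0$ forces $U>0$. So one of at most $m^2$ hybrid samples, indexed by the starting position and the number of steps, lies in the required event. Each fixed hybrid has the law of the original sample. The probability is thus at least $\pi_0^2/m^2$. $\diamond$

Fix $\mathbf G\in\mathcal M_n$, and write $B=B(\mathbf G)$ and $D=D(\mathbf G)$. Let $\mathcal I=\{(j,k):1\le j\le J,\ 1\le k<2^j\}$, which omits one coordinate at each level. Under the prior $\Pi$, let the $\theta_{jk}\sim G_j$ be independent on $\mathcal I$, and let all other coordinates be zero. Let $\varepsilon=z-\mathrm E(z\mid X)$ be the error vector of the posterior mean on $\mathcal I$.

*Step 1: comparison with the posterior mean.* For any estimator $\tilde\theta$, let $a=\tilde\theta-\mathrm E(\theta\mid X)$ on $\mathcal I$. Put $W=\langle a,\varepsilon\rangle/\|a\|_2$, with $W=0$ if $a=0$. Then

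$$\|\tilde\theta-\theta\|_2^2\ge\|\varepsilon\|_2^2+\|a\|_2^2+2\|a\|_2W\ge\|\varepsilon\|_2^2-W^2. \tag{20}$$

Given $X$, the vector $a$ is fixed and the $z_{jk}$ are independent. By Hoeffding's inequality, the contribution of $z'-\mathrm E(z'\mid X)$ to $W$ exceeds $A\sqrt{2t}$ in absolute value with probability at most $2e^{-t}$. By (15) and convexity, $\mathrm E\exp\{\|z''-\mathrm E(z''\mid X)\|_2^2/16\}\le2$. Hence, under the joint law of $\theta$ and $X$,

$$\mathrm P(W^2>CJt)\le4e^{-t},\qquad t\ge0. \tag{21}$$

*Step 2: conditioning the prior.* Put $S=\sum_{\mathcal I}\min(\varepsilon_{jk}^2,A^2)$, and let $\mu(\theta)$ and $\nu(\theta)$ be its mean and variance given $\theta$. By (13), truncation changes each term by at most $C/M$ in $L^2$. Allowing for the omitted coordinates,

$$\mathrm E\mu(\theta)\ge B-CJ,\qquad\mathrm E\nu(\theta)\ge D-CJ.$$

Apply Lemma 4 at each level, with

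$$m=2^j-1,\qquad\xi_k=\mathrm E\{\min(\varepsilon_{jk}^2,A^2)\mid\theta_{jk}\},\qquad Y_k=|\theta_{jk}|^p/|G_j|_p^p.$$

If $p=\infty$ or $|G_j|_p=0$, take $Y_k=0$. With $\Pi$-probability at least $2e^{-C_0J^2}$, for an absolute $C_0$, the conclusion holds at every level. In that case $\|\theta_j\|_p\le2^{j/p}|G_j|_p$ for all $j$, so $\theta\in\Theta$. Also $\mu(\theta)\ge B-CJ^2$.

The variable $\nu(\theta)$ is a sum of independent terms in $[0,A^4]$. Chernoff's bound gives

$$\Pi\big\{\nu<\mathrm E\nu-(2A^4t\,\mathrm E\nu)^{1/2}\big\}\le e^{-t}.$$

Taking $t=C_0J^2$, we obtain a set $\mathcal E\subset\Theta$ with $\Pi(\mathcal E)\ge e^{-C_0J^2}$ on which

$$\mu(\theta)\ge B-CJ^2,\qquad\sqrt{\nu(\theta)}\ge\sqrt D-CJ^2. \tag{22}$$

*Step 3: the quantile.* For each $\theta\in\mathcal E$, (16) gives

$$\mathrm P_\theta\big\{S>\mu(\theta)+\zeta_+\sqrt{\nu(\theta)}-CJt_\delta\big\}\ge\delta_+-\delta/M.$$

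By (17) and $\nu(\theta)\le2MA^4$, we may replace $\zeta_+$ here by $\zeta_\delta\ge0$, after increasing $C$. By (21),

$$\mathrm P\{W^2>CJ(J^2+t_\delta)\mid\mathcal E\}\le\delta/M.$$

Combine these two bounds with (20) and (22). Under the prior $\Pi(\cdot\mid\mathcal E)$, with probability at least $\delta_+-2\delta/M>\delta$,

$$\|\tilde\theta-\theta\|_2^2>B+\zeta_\delta\sqrt D-CJ^2(1+\zeta_\delta)-CJ(J^2+t_\delta).$$

This event therefore has probability greater than $\delta$ at some $\theta\in\Theta$. Since $J^2\zeta_\delta\le J^3+2Jt_\delta$, taking the supremum over $\mathbf G$ proves the lower bound in (10).

Integrating (21) gives $\mathrm E(W^2\mid\mathcal E)=o(N)$. So (20) and (22) also show that the minimax MSE is at least $V_n-o(N)$. Together with $V_n\asymp N$, proved next, this completes the proof of Proposition 1. $\diamond$

### *A.4. Proof of Proposition 2*

We first record three properties of $\beta$ and $d$.

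*They are weakly continuous.* If $G_i\to G$, choose $\vartheta_i\sim G_i$ converging almost surely to $\vartheta\sim G$, with a common independent $Z$. The densities $f_{G_i}$ and their derivatives converge locally uniformly. Hence $\varepsilon_i\to\varepsilon$ almost surely, and in $L^4$ by (13). This gives convergence of $\beta$ and $d$.

*If $d(G)=0$, then $\beta(G)=0$.* In this case $\{\mathrm E(\vartheta\mid X=x)-\theta\}^2$ is constant in $x$ for some $\theta$. By continuity the posterior mean is constant. Its derivative is the posterior variance, which therefore vanishes.

*The function $\beta$ is strictly concave.* It is concave, being an infimum of affine functions. Equality at the midpoint of $G$ and $G'$ forces the two priors to have the same Bayes rule. Then $f_G'/f_G=f_{G'}'/f_{G'}$, and so $G=G'$.

The sets $\{G:|G|_p\le a\}$ are weakly compact, and $\mathcal M_n$ is compact in the product topology. By (14), $B$ and $D$ are continuous on $\mathcal M_n$ and at most $C'N$. In particular the suprema in (9) are attained. Placing the uniform prior on $\{-1,1\}$ at the single level with $N/2<2^j\le N$ shows that $V_n\ge c'N$.

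Let $\mathbf G^*$ maximise $B$. By (14), some level with $2^j\asymp N$ has $\beta(G_j^*)\ge c'$, and at that level $|G_j^*|_p\le C'$. On the compact set defined by these two inequalities, $d$ has a positive minimum. Hence $D(\mathbf G^*)\ge c'N$, and

$$V_n+c'\zeta\sqrt N\le\Psi_n(\zeta)\le V_n+C'\zeta\sqrt N.$$

Parts (a) and (b) now follow from (10), since $\zeta_\delta^2\asymp\log(1/\delta)$ when $\delta$ stays away from $1/2$.

If $q\ge p$, then $\mathcal M_n$ is convex, so $\mathbf G^*$ is unique. Let $\mathbf G$ attain $\Psi_n(\zeta_\delta)$. As $\zeta_\delta=o(\sqrt N)$, we have $B(\mathbf G)\ge V_n-o(N)$. The midpoint of $\mathbf G$ and $\mathbf G^*$ lies in $\mathcal M_n$, so

$$\sum_j2^j\Big[\beta\Big(\frac{G_j+G_j^*}2\Big)-\frac{\beta(G_j)+\beta(G_j^*)}2\Big]=o(N).$$

Every bracket is non-negative. Fix $K>1$. For $1/K\le2^j/N\le K$, the pairs $(G_j,G_j^*)$ lie in a fixed compact set, on which the bracket is continuous and vanishes only on the diagonal. Thus $d(G_j)-d(G_j^*)\to0$ on these levels. By (14), the other levels contribute at most $C'K^{-\kappa}N$ to $D$.

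Letting $K\to\infty$ gives $D(\mathbf G)=D(\mathbf G^*)+o(N)$. Since

$$V_n+\zeta_\delta\sqrt{D(\mathbf G^*)}\le\Psi_n(\zeta_\delta)\le V_n+\zeta_\delta\sqrt{D(\mathbf G)},$$

part (c) follows. $\diamond$

### *A.5. Proof of Proposition 3*

With $\tau_j$ as in (12), put

$$E_n=\sum_j2^j\frac{\tau_j^4}{1+\tau_j^2},\qquad K_n=\frac12\sum_j2^j\{\tau_j^2-\log(1+\tau_j^2)\}.$$

Since $\alpha<1/2$, both are of order $N$, and $\sum_j2^j\tau_j^4=O(N)$. Moreover, for some $\gamma>0$,

$$E_n-2K_n=\sum_j2^j\Big\{\log(1+\tau_j^2)-\frac{\tau_j^2}{1+\tau_j^2}\Big\}\ge4\gamma N.$$

Indeed, each term is non-negative, and there is a level with $2^j\asymp N$ and $\tau_j\asymp1$. Define $\delta_n$ by $\log(1/\delta_n)=K_n+\gamma N$.

Give the $\theta_{jk}$ independent $N\{0,(1-N^{-1/4})\tau_j^2\}$ priors. The sum $\sum_j2^{2j\alpha}\|\theta_j\|_2^2$ has mean $(1-N^{-1/4})\rho^2$ and variance $O(\rho^4/N)$. Hence $\theta\in\Theta$ with probability tending to one.

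Let $\bar\theta$ be the posterior mean, and let $\ell(X)$ be the log-likelihood ratio of the marginal law of $X$ with respect to $\mathrm P_0$. Each of the following quantities has variance $O(N)$, so Chebyshev's inequality gives

$$\|\bar\theta-\theta\|_2^2=V_n+o_P(N),\qquad\|\bar\theta\|_2^2=E_n+o_P(N),\qquad\ell(X)=K_n+o_P(N).$$

Suppose that $Q_{1/2}(\tilde w)\sim Q_{1/2}^*$ on $b^\alpha_{2,2}(R)$. By Proposition 2(a), $\|\tilde\theta-\theta\|_2^2\le V_n+o(N)$ with probability at least $1/2-o(1)$. Apply the first inequality in (20) on the coordinates with $\tau_j>0$. Here $W$ is conditionally centred normal with variance at most 1. So, with probability at least $1/2-o(1)$, we have $\|a\|_2^2=o(N)$ and hence $\|\tilde\theta\|_2^2\ge E_n-o(N)$. Changing measure gives

$$\mathrm P_0\{\|\tilde\theta\|_2^2\ge E_n-o(N)\}\ge\tfrac13e^{-K_n-o(N)}>\delta_n.$$

Every ball contains zero, so on every ball $Q_{\delta_n}(\tilde w)/\sigma_n^2\ge2K_n+4\gamma N-o(N)$.

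Now let $N'=N(R'/R)^{2/(2\alpha+1)}$. On $b^\alpha_{2,2}(R')$, the estimator which keeps exactly the levels with $2^j\le N'$ has squared bias at most $N'$ and uses at most $2N'$ coordinates. Gaussian concentration gives

$$Q^*_{\delta_n}/\sigma_n^2\le N'+\big\{\sqrt{2N'}+\sqrt{2K_n+2\gamma N}\big\}^2\le2K_n+3\gamma N,$$

if $R'/R$ is a small enough constant. Since $K_n=O(N)$, the ratio of the two quantiles stays above 1 by a fixed amount. $\diamond$

## References

[1] Abramovich, F., Besbeas, P. and Sapatinas, T. (2002). Empirical Bayes approach to block wavelet function estimation. *Comput. Statist. Data Anal.*, **39**, 435–451.

[2] Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.*, **46**, 30–59.

[3] Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.*, **3**, 203–268.

[4] Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.*, **27**, 898–924.

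[5] Cai, T. T. and Zhou, H. H. (2009). A data-driven block thresholding approach to wavelet estimation. *Ann. Statist.*, **37**, 569–595.

[6] Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. *Ann. Statist.*, **40**, 1878–1905.

[7] Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, **81**, 425–455.

[8] Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.*, **26**, 879–921.

[9] Dvoretzky, A. and Motzkin, T. (1947). A problem of arrangements. *Duke Math. J.*, **14**, 305–313.

[10] Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, **37**, 1647–1684.

[11] Johnstone, I. M. and Silverman, B. W. (2005). Empirical Bayes selection of wavelet thresholds. *Ann. Statist.*, **33**, 1700–1752.

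[12] Liautaud, P., Gaillard, P. and Wintenberger, O. (2026). High-probability minimax adaptive estimation in Besov spaces via online-to-batch. arXiv:2602.11747.

[13] Ma, T., Verchand, K. A. and Samworth, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.

[14] Maccheroni, F., Marinacci, M., Rustichini, A. and Taboga, M. (2009). Portfolio selection with monotone mean-variance preferences. *Math. Finance*, **19**, 487–521.

[15] Meyer, Y. (1992). *Wavelets and Operators.* Cambridge University Press, Cambridge.

[16] Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, **16**, 120–133.

[17] Polyanskiy, Y., Poor, H. V. and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory*, **56**, 2307–2359.

[18] Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, **8**, 171–176.

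[19] Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, **9**, 1135–1151.

[20] Wang, X. and Walker, S. G. (2010). A penalised data-driven block shrinkage approach to empirical Bayes wavelet estimation. *Statist. Probab. Lett.*, **80**, 990–996.

[21] Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields*, **74**, 535–566.

[22] Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.*, **33**, 54–100.
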